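# Localization by random gain and loss for arbitrary hopping: a sharp bound, and the mobility edge of the Bethe lattice at large connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $H=D+T$, where $D$ is diagonal with independent complex entries of a fixed bounded, decaying density $\rho$, and $T$ is an arbitrary $N\times N$ matrix independent of $D$. We work at energies $z$ where $\rho$ is continuous and positive.

If $\tau=\pi\rho(z)\|T\|^2\log N$ stays bounded away from one from below, we prove that all but $o(N)$ eigenvectors there keep a weight of at least $1-\tau-o(1)$ on a single site. The level statistics around a randomly placed energy are then Poissonian. Some hoppings attain the eigenvector bound, so neither its threshold nor its weight can be improved. On graphs of large degree $K$, the condition $e\pi\rho\|T\|^2\log K<1$ gives exponential localization of the biorthogonal densities, uniformly in the volume.

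For the Bethe lattice with hopping $h$ and large fixed connectivity $K$, we prove that a localized and a delocalized region both occur. Up to an error that vanishes as $K\to\infty$, they are separated by the curve $2\pi\rho(z)h^2K\log K=1$.

## I. Introduction

Non-Hermitian terms can push a disordered system in either direction. Asymmetric hopping delocalizes even a chain [1]. Random gain and loss appear to do the opposite: numerically, they lower the critical disorder of cubic [2] and hyperbolic [3] lattices.

The clearest case is the Rosenzweig–Porter (RP) ensemble, a random diagonal matrix with Gaussian hopping of size $N^{-\gamma/2}$. For a real potential its eigenvectors are fractal when $1<\gamma<2$ [4,5]. De Tomasi and Khaymovich [6] argued, by a cavity calculation and numerics, that a complex potential localizes this whole phase. They concluded that the diagonal, rather than the hopping, decides the phase diagram, and they asked about other ensembles. They later predicted a similar effect for power-law hopping [7].

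Rigorous work on such models has relied on the randomness of the hopping. Fyodorov [8] analyzed Ginibre hopping at $\gamma=1$ and predicted, at a physics level, a logarithmic scaling regime. Cipolloni, Erdős and Henheik [9] describe how their local laws extend to the non-Hermitian model with independent entries. Han [10] treats Gaussian block band matrices.

For deterministic hopping, the standard tool is the criterion of Aizenman and Molchanov [11]. It requires small absolute row sums, and these can exceed the norm by a factor $\sqrt N$.

Here we show that the obstruction to fractal states holds for every hopping matrix. Hopping of norm $o(1/\sqrt{\log N})$ leaves almost all states on single sites, although the level spacing is only $N^{-1/2}$. We find the optimal constant in this statement and give a version independent of the volume.

We then locate the transition on the Bethe lattice. For a real potential and large $K$, the mobility edge lies at $4\rho(E)hK\log K\simeq1$ [12–15], and this has been transferred to random regular graphs [16]. We prove that gain and loss lower the critical disorder, in units of the hopping, from order $K\log K$ to order $\sqrt{K\log K}$.

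The main tool is an exact description of what happens when one site is moved into resonance. Several classical ideas enter as well: fractional moments [11], rank-one spectral averaging [17], the tail analysis of the cavity equation [12], and test functions at large connectivity [14]. A different resampling proof of non-Hermitian Poisson statistics appears in [10].

Section II introduces the model and the main tool. Section III states and proves the theorems and ends with a qualitative picture. Section IV lists what remains open.

## II. Model and Methods

We study
$$H_{xy}=\zeta_x\delta_{xy}+T_{xy}.\tag{1}$$
The $\zeta_x$ are independent, with a fixed density on $\mathbb C$ satisfying $\rho(w)\le C(1+|w|)^{-4}$. Gaussian, box and disc distributions are allowed. The matrix $T$ is deterministic. Random hopping independent of the potential is covered by conditioning on it.

Throughout, $U$ is a closed disc in a neighborhood of which $\rho$ is continuous and positive. We fix $\kappa>0$ and put
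$$\tau(z)=\pi\kappa\rho(z).$$
Every strict inequality assumed on $U$ also holds on a slightly larger disc $U'$. Constants may depend on $\rho$, $U$ and $\kappa$, but not on $T$.

### A. Eigenvector and spectral probes

The discriminant of $H$ is a nonzero polynomial in the $\zeta_x$, so the eigenvalues $\lambda_a$ are almost surely simple. Let $\psi_a$ and $\tilde\psi_a$ be unit eigenvectors of $H$ and $H^{\mathsf T}$. The biorthogonal density used in [6] is
$$P_a(x)=\frac{\tilde\psi_a(x)\psi_a(x)}{\tilde\psi_a^{\mathsf T}\psi_a}.$$
If $T=T^{\mathsf T}$, then $|P_a(x)|\ge|\psi_a(x)|^2$. Fractal dimensions are defined by $\sum_x|\psi_a(x)|^{2q}\sim N^{(1-q)D_q}$, or likewise from $\sum_x|P_a(x)|^q$.

For level statistics we use the unfolded points $\sqrt{N\rho(z)}(\lambda_a-z)$, with $z$ uniform in $U$ and independent of $H$.

### B. Cavity vector

Fix a site $x$ and an energy $z$. Let $H^{(x)}$ be $H$ without row and column $x$, and let $g=(H^{(x)}-z)^{-1}$. The cavity vector
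$$\chi_x=1,\qquad \chi_y=-\sum_{w\ne x}g_{yw}T_{wx}\quad(y\ne x)$$
solves $((H-z)\chi)_y=0$ for $y\neq x$. Let $\tilde\chi$ be the same vector for $H^{\mathsf T}$, and set
$$Z=\|\chi\|^2,\qquad f_x(z)=z-(T\chi)_x,\qquad J_x(z)=\tilde\chi^{\mathsf T}\chi=f_x'(z).$$
None of these depends on $\zeta_x$. The Schur formula reads
$$\det(H-z)=(\zeta_x-f_x(z))\det(H^{(x)}-z).\tag{2}$$

We have $P_a(x)\ne0$ exactly when $\lambda_a$ is not an eigenvalue of $H^{(x)}$. Such eigenvalues solve $f_x(z)=\zeta_x$, their eigenvectors are $\chi$ and $\tilde\chi$, and $P_a(y)=\chi_y\tilde\chi_y/J_x$. Changing variables from $\zeta_x$ to $z$ gives, for $\Phi\ge0$,
$$\mathbb E\!\!\sum_{a:\,P_a(x)\ne0}\!\!\Phi(\lambda_a,H)=\int\mathbb E\big[\rho(f_x)|J_x|^2\,\Phi(z,H_{x,z})\big]\,d^2z.\tag{3}$$
Here $H_{x,z}$ is $H$ with $\zeta_x$ replaced by $f_x(z)$. In particular, for $0<\sigma\le1$,
$$\mathbb E\sum_{\lambda_a\in U}|P_a(x)|^{2-\sigma}|P_a(y)|^\sigma=\int_U\mathbb E\big[\rho(f_x)|\chi_y\tilde\chi_y|^\sigma\big]\,d^2z.\tag{4}$$

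For $0<s<2$ we have $\sup_w\mathbb E|\zeta_y-w|^{-s}<\infty$. For $w\ne y$, $g_{yw}$ is $g_{yy}$ times a linear combination of resolvent entries with site $y$ also removed. Induction on the size therefore shows that $\mathbb E\|\chi\|^s<\infty$ for every finite matrix.

### C. Moving one site into resonance

Let $\|T\|^2\le t$, $\delta=t^{1/4}$ and $z\in U'$. Terms $o(1)$ refer to $t\to0$ and are uniform in the matrix, the sites and $z$. For $y\ne x$ put
$$\phi_y=(T\chi)_y=(z-\zeta_y)\chi_y,\qquad\text{so that}\qquad\sum_{y\ne x}|\phi_y|^2\le tZ.\tag{5}$$
Define $\tilde\phi_y$ in the same way.

Call $y$ *resonant* if $|\zeta_y-z|\le\delta$, and *remote* if $|\zeta_y-z|\ge\sqrt\delta$. By (5),
$$\sum_{y\ne x\text{ not resonant}}|\chi_y|^2\le\sqrt t\,Z.\tag{6}$$

**Lemma 1.** Suppose $y\ne x$ is remote, and replace $\zeta_y$ by a value $\zeta$ with $|\zeta-z|\le\delta$. There is a coordinate $u=u(\zeta)$, with $|du/d\zeta|=1+o(1)$, ranging over a disc $\Omega_y$ of radius at most $2\delta$, in which the new cavity vectors are
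$$\chi+v/u,\qquad\tilde\chi+\tilde v/u.$$
The vectors $v,\tilde v$ do not depend on $u$. The new entries at $y$ are $(1+o(1))\phi_y/u$ and $(1+o(1))\tilde\phi_y/u$.

Moreover, let $\Psi$ be a nonnegative or integrable function of the potential that vanishes unless $y$ is resonant. Then
$$\mathbb E\Psi=\mathbb E\Big[\mathbf 1\{y\text{ remote}\}\int_{\Omega_y}(1+o(1))\,\rho(z)\,\Psi|_{\zeta_y\to\zeta}\;d^2u\Big].\tag{7}$$

*Proof.* Put $\Delta=z-\zeta_y$ and $u=\Delta^2\big(g_{yy}+(\zeta-\zeta_y)^{-1}\big)$. The rank-one resolvent formula gives $v=-\Delta^2\chi_y\,ge_y$. The new entry at $y$ is
$$\frac{\chi_y}{1+(\zeta-\zeta_y)g_{yy}}=\frac{\phi_y}{u}\cdot\frac{\Delta}{\zeta-\zeta_y}.$$
The last factor is $1+O(\sqrt\delta)$, and $-du/d\zeta$ is its square. Transposition leaves $g_{yy}$, and hence $u$, unchanged.

For (7), integrate $\Psi$ over $\zeta_y$. The result is independent of the event that $y$ is remote, which has probability $1-O(\delta)$. Now change variables to $u$ and use the continuity of $\rho$. ∎

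## III. Results

### A. Statements

**Theorem 1 (arbitrary hopping).** Suppose $\|T\|^2\log N\le\kappa$ and $\tau<1$ on $U$. As $N\to\infty$, uniformly in $T$:

1. The mean number of eigenvalues in $U$ is $N\big(\int_U\rho+o(1)\big)$.
2. Fix $\varepsilon>0$. Apart from a mean number $o(N)$ of exceptions, each $\lambda_a\in U$ has a site $x$ with
$$|\psi_a(x)|^2,\ |\tilde\psi_a(x)|^2\ \ge\ 1-\tau(\lambda_a)-\varepsilon,\qquad|P_a(x)-1|\le\varepsilon.$$
All other entries of $\psi_a$ and $\tilde\psi_a$ are at most $\varepsilon$ in modulus.
3. The unfolded points of Sec. II A converge in law to the planar Poisson process of intensity one.

Part 2 is optimal. For every $\kappa$ and $U$, with no restriction on $\tau$, there are hoppings with $\|T\|^2\log N=\kappa$ for which part 1 holds and all but $o(N)$ of the $\lambda_a\in U$ have
$$\max_x|\psi_a(x)|^2=\max\{1-\tau(\lambda_a),0\}+o(1).\tag{8}$$

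Part 2 gives $D_q=0$ for all $q>1$, in either definition. Taking $\kappa$ arbitrarily small proves the localization predicted in [6] for $\gamma>1$. It does so for $T=N^{-\gamma/2}M$ with any $M$ of norm $N^{1/2+o(1)}$, whether Ginibre, Hermitian or deterministic.

**Theorem 2 (sparse hopping).** Let $T$ be supported on the edges of a connected finite graph with degrees at most $K$ and distance $d$. Suppose $\|T\|^2\log K\le\kappa$ and $e\tau<1$ on $U$. There are $K_0,C,\mu>0$, independent of the graph and of $N$, such that for $K\ge K_0$,
$$\frac1N\,\mathbb E\sum_{\lambda_a\in U}\sum_{x,y}e^{\mu d(x,y)}|P_a(x)P_a(y)|\le C.\tag{9}$$
If $K\to\infty$ with $N$, however slowly, parts 1 and 3 of Theorem 1 also hold.

Now let $T$ be $h$ times an adjacency matrix, with $h^2K\log K=\kappa$. The Bethe lattice is the infinite tree of degree $K+1$. On a finite graph, let $n_x(\varepsilon)$ be the mean number of $\lambda_a\in U$ with $|\psi_a(x)|^2\ge\varepsilon$.

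**Theorem 3 (mobility edge).** In each case below, the conclusion holds for every fixed $K\ge K_0(\rho,U,\kappa)$.

(a) Suppose $2\tau<1$ on $U$. There are $c,C,\mu>0$ such that, on every finite subtree of the Bethe lattice and at every site $x$,
$$n_x(c)\ge c,\qquad\sum_ye^{\mu d(x,y)}\,\mathbb E\sum_{\lambda_a\in U}|\psi_a(x)\psi_a(y)|^2\le C.$$

(b) Suppose $2\tau>1$ on $U$. Then:

- On the Bethe lattice, $H$ almost surely has no $\ell^2$ eigenvector with eigenvalue in $U$.
- For every $\varepsilon>0$, $n_x(\varepsilon)\to0$ as $R\to\infty$, uniformly over finite graphs that agree with the Bethe lattice within distance $R$ of $x$.
- On a random $(K+1)$-regular graph, $U$ contains on average at least $\frac N2\int_U\rho$ eigenvalues. On average only $o(N)$ of them have $\|\psi_a\|_\infty\ge\varepsilon$.

For the Gaussian density $\rho(z)=e^{-|z|^2}/\pi$ and $\kappa>1/2$, both phases occur in the same operator. The limiting edge is the circle $|z|^2=\log2\kappa$.

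### B. Arbitrary hopping: proof of Theorem 1

#### 1. Norm of the cavity vector

**Lemma 2.** Under the assumptions of Theorem 1, for large $N$, uniformly in $z\in U'$ and $x$,
$$\mathbb E\|\chi\|+\mathbb E\|\tilde\chi\|\le C.\tag{10}$$
The same bound holds for every principal submatrix. For each $\varepsilon>0$, moreover, $\mathbb P\big(Z>(1-\tau(z))^{-1}+\varepsilon\big)\to0$, and likewise for $\tilde\chi$.

*Proof.* Take $t=\kappa/\log N$. For fixed $M>1$ and $m\ge0$, let
$$F(Z)=Z^{1/2}\min(1,Z/M)^m,\qquad p_y=|\chi_y|^2/Z,\qquad A_y=|\phi_y|^2/Z.$$
We claim that
$$\mathbb E\big[F(Z)(1-1/Z)\big]\le(\tau(z)+o(1))\,\mathbb EF(Z).\tag{11}$$

The left side is $\sum_{y\ne x}\mathbb E[F(Z)p_y]$. By (6), non-resonant sites contribute at most $\sqrt t\,\mathbb EF(Z)$. For resonant sites we apply (7). Write $Z_u=\|\chi+v/u\|^2$ and $p_y(u)$ for the values after the replacement.

Projecting $u\chi+v$ onto $\chi$ gives $|u|^2Z_u\ge Z|u-u_0|^2$, with $u_0=-\langle\chi,v\rangle/Z$. Since a normalized weight is at most one,
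$$p_y(u)\le(1+o(1))\min\big(1,A_y|u-u_0|^{-2}\big).\tag{12}$$
The disc $\Omega_y$ has area less than $\pi$, so
$$\int_{\Omega_y}p_y(u)\,d^2u\le(1+o(1))\,\pi A_y\big(1+\log A_y^{-1}\big).$$

Fix $0<\beta<1$. Where $Z_u\le(1+\beta)Z$, we use $F(Z_u)\le(1+\beta)^{m+1}F(Z)$.

Where $Z_u>(1+\beta)Z$, put $r=\|v\|/\|\chi\|$. The triangle inequality gives $|u|\le3r/\beta$ and
$$(Z_u/Z)^{1/2}\ge\max(1,r/|u|-1)\ge r/(2|u|).$$
Also $F(Z_u)\le M^m(Z_u/Z)^{1/2}F(Z)$. Hence $F(Z_u)p_y(u)\le CF(Z)A_y/(r|u|)$ on this region, which therefore contributes at most $CF(Z)A_y/\beta$.

By (5) and concavity,
$$\sum_yA_y\le t,\qquad\sum_yA_y\log A_y^{-1}\le t\log(N/t)=\kappa+o(1).$$
Summing over $y$, and letting $\beta\to0$ after $N\to\infty$, proves (11).

With $m=0$, (11) gives $(1-\tau-o(1))\,\mathbb EZ^{1/2}\le1$. For the tail bound, take $(1-\tau)^{-1}<Z_*<M$. For large $N$, (11) gives $\mathbb E[F(Z)(1/Z_*-1/Z)]\le0$. The negative part of the integrand is at most $F(Z_*)$, so
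$$\mathbb P(Z\ge M)\,(1/Z_*-1/M)\le F(Z_*)/F(M)\le(Z_*/M)^m.$$
Now let $m\to\infty$. Transposes and principal submatrices satisfy the same hypotheses. ∎

#### 2. Cancellation of phases

The resonant sites may carry a finite part of the norm. Their phases, however, cancel in the Jacobian of (3).

**Lemma 3.** If $\|T\|^2\le t\to0$ and (10) holds, then in probability, uniformly in $x$ and $z\in U'$,
$$|f_x-z|+|J_x-1|+\max_{y\ne x}\big(|\chi_y|+|\tilde\chi_y|\big)\to0.\tag{13}$$

*Proof.* First, $|f_x-z|\le\sqrt t\,\|\chi\|$. Next, (12) gives $\int p_y(u)^2d^2u\le CA_y$. With (6) and (7), this yields $\mathbb E\sum_{y\ne x}p_y^2\le\sqrt t+Ct$, which controls the maximum.

To treat $J_x$, write $X=(\chi,\tilde\chi)$ and $V=(v,\tilde v)$. Let $0\le\theta\le1$ be Lipschitz, equal to one on $[0,\frac12]$ and to zero on $[1,\infty)$. For fixed $M$ put
$$\Psi(X)=\overline{(\tilde\chi^{\mathsf T}\chi-1)}\;\theta(\|X\|/M).$$
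This function is bounded and Lipschitz, with constants depending only on $M$. By (10) it suffices to prove that
$$\mathbb E[\Psi\,(J_x-1)]=\sum_{y\ne x}\mathbb E[\Psi\chi_y\tilde\chi_y]\to0.$$

By (5), inserting the factor $\theta(|\zeta_y-z|/\delta)$ in each term costs $O(\sqrt t)$ in total. Now apply Lemma 1. Its relative errors cost $o(1)\sum_y\mathbb E|\Psi\chi_y\tilde\chi_y|=o(1)$. What remains is
$$\rho(z)\,\mathbb E\sum_{y\text{ remote}}\phi_y\tilde\phi_yI_y,\qquad I_y=\int\Psi(X+V/u)\,b(u)\,\frac{d^2u}{u^2}.$$
The cutoff $0\le b\le1$ is $C/\delta$-Lipschitz, and its support has area $O(\delta^2)$. Terms with $V=0$ vanish. Since $\sum_y|\phi_y\tilde\phi_y|\le t\|X\|^2$, it is enough to show $|I_y|\le C/\|X\|^2$.

Suppose $\|X\|>2M$, and put $w=1/u$, so that $|u|^{-2}d^2u=|w|^{-2}d^2w$. The condition $\|X+wV\|<M$ confines $w$ to a disc of radius at most $M/\|V\|$, on which $|w|\ge\|X\|/(2\|V\|)$. This gives the bound.

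Suppose $\|X\|\le2M$. The integrand vanishes for $|u|\le r:=\|V\|/(3M)$, and the region $|u|\ge\delta$ contributes $O(1)$. On the annulus $r<|u|<\delta$,
$$\Psi(X+V/u)\,b(u)=\Psi(X)\,b(0)+O(r/|u|+|u|/\delta).$$
The constant integrates to zero against $u^{-2}$, and the remainder gives $O(1)$. ∎

#### 3. From cavity vectors to eigenvectors

Iterating (2) gives $\det(H-z)=\prod_x(\zeta_x-f_{[x]}(z))$, where $f_{[x]}$ belongs to the leading $x\times x$ block. We have
$$\mathbb E\big|\log|\zeta_x-w|-\log|\zeta_x-z|\big|\le C|w-z|.$$
With (10) for the submatrices, this shows that on $U'$,
$$\mathbb E\big|\log|\det(H-z)|-\log|\det(D-z)|\big|\le CN\sqrt t.$$
Integrating against the Laplacian of a smooth function supported in $U'$ proves part 1.

Let $\mathcal E_x(z)$ be the event that the left side of (13) is at most $\varepsilon_N$, and that $\|\chi\|^2,\|\tilde\chi\|^2\le(1-\tau(z))^{-1}+\varepsilon_N$. If $\varepsilon_N\to0$ slowly enough, its probability tends to one uniformly.

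Call a pair $(x,\lambda_a)$ *good* if $P_a(x)\ne0$ and $\mathcal E_x(\lambda_a)$ holds. By (3), the mean number of good pairs with $\lambda_a\in U$ is $N(\int_U\rho+o(1))$. An eigenvalue belongs to at most one good pair, because $x$ is the position of the largest entry of $\psi_a$. By part 1, good pairs therefore account for all but $o(N)$ eigenvalues in $U$. Each has the properties listed in part 2.

#### 4. Level statistics

We first show that tuning $\zeta_x$ to $f_x(\lambda)$ adds one level at $\lambda$ and leaves the nearby levels in place. Take $\lambda$ uniform in $U$, fix $R$, and put
$$\hat f(\xi)=\sqrt N\big(f_x(\lambda+\xi/\sqrt N)-f_x(\lambda)\big).$$
Let $Q(\xi)$ be the monic polynomial whose roots are the rescaled eigenvalues of $H^{(x)}$ in $|\xi|<3R$. Because $\lambda$ is uniform, $\deg Q$ has bounded mean, and a root lies in $|\xi|<r$ with probability $O(r^2)$.

By (10), $\mathbb E|J_x|^{1/2}\le C$. Lemma 3 then gives $\mathbb E\int_{|\xi|<3R}|\hat f'-1|^{1/4}d^2\xi\to0$. The function $Q^2(\hat f'-1)$ is holomorphic on that disc. By subharmonicity, its supremum on $|\xi|\le2R$ tends to zero in probability. Also $c_N=\sqrt N(\zeta_x-f_x(\lambda))$ tends to infinity in probability.

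Consider any sequence of outcomes along which these two limits hold, $\deg Q$ is bounded, and the roots stay away from zero. Along a subsequence, $Q\to Q_\infty$, and $\hat f(\xi)\to\xi$ away from the roots of $Q_\infty$. By the maximum principle,
$$Q\hat f\to\xi Q_\infty,\qquad Q\,(1-\hat f/c_N)\to Q_\infty,$$
locally uniformly in $|\xi|<2R$. By (2), the zeros of these two functions are the rescaled eigenvalues of $H_{x,\lambda}$ and of $H$. Hurwitz's theorem shows that the two spectra differ asymptotically by one point at the origin. By tightness, this holds in probability.

Now fix a continuous $\omega\ge0$ of compact support, and let
$$\Xi_z(H)=\sum_a\omega\big(\sqrt{N\rho(z)}(\lambda_a-z)\big),\qquad L(s)=\frac1{|U|}\int_U\mathbb Ee^{-s\Xi_z(H)}d^2z.$$
Substituting $z=\lambda_a-\xi/\sqrt N$ gives
$$-L'(s)=\frac1{N|U|}\,\mathbb E\sum_a\int\mathbf 1_U(z)\,\omega\big(\sqrt{\rho(z)}\,\xi\big)\,e^{-s\Xi_z(H)}\,d^2\xi.$$
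Each summand is bounded, so we may keep only the good pairs in $U$ and apply (3). This replaces $\sum_a$ by $\sum_x\int_U\rho(\lambda)\,d^2\lambda$, and $H$ by $H_{x,\lambda}$, with a total error $o(1)$.

We have just shown that $\Xi_z(H_{x,\lambda})=\Xi_z(H)+\omega(\sqrt{\rho(z)}\,\xi)+o(1)$ in probability. Changing variables from $\lambda$ back to $z$,
$$-L'(s)=L(s)\int\omega e^{-s\omega}d^2\xi+o(1).$$
Hence $L(1)\to\exp\big(-\int(1-e^{-\omega})\big)$, which proves part 3.

#### 5. Optimality

Divide the sites into $n$ layers of size $m=\lfloor N/n\rfloor$, leaving the rest isolated. Let $T$ map layer $j$ to layer $j+1$ by $\sqrt t\,V_j$, where $t=\kappa/\log N$ and the $V_j$ are independent Haar unitaries. Then $\|T\|^2=t$, and $H$ is triangular with eigenvalues $\zeta_x$.

The eigenvector for $z=\zeta_x\in U$ equals $e_x$ on the layer of $x$ and vanishes on earlier layers. It continues by $\chi^{(j+1)}=\sqrt t\,(z-D)^{-1}V_j\chi^{(j)}$. The ratio of successive squared norms therefore has the law of
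$$t\,\frac{\sum_{y=1}^m|\eta_y|^2|\zeta_y-z|^{-2}}{\sum_{y=1}^m|\eta_y|^2},$$
with independent standard complex Gaussians $\eta_y$.

A summand in the numerator exceeds $r$ with probability $\sim\pi\rho(z)/r$. By the weak law of large numbers with truncation, their sum is $(\pi\rho(z)+o(1))\,m\log m$, while the largest is $O(m)$ in probability. Thus the ratio tends to $\tau(z)$, and all entries other than $\chi_x$ tend to zero.

If $k$ layers follow that of $x$, the largest weight tends to $(1+\tau+\dots+\tau^k)^{-1}$. Letting $n\to\infty$ slowly gives (8). Since this holds on average over the $V_j$, it holds for some deterministic choice of them. ∎

### C. Sparse hopping: proof of Theorem 2

Take $t=\kappa/\log K$ and $s=2-2/\log K$. Lemma 1 and $\int_{\Omega_y}|u|^{-s}d^2u\le2\pi/(2-s)$ give, for $y\ne x$,
$$\mathbb E|\chi_y|^s\le\Big(\delta^{-s}+\frac{2\pi\rho(z)+o(1)}{2-s}\Big)\mathbb E|\phi_y|^s\le(\pi\rho(z)+o(1))\log K\;\mathbb E|(T\chi)_y|^s.\tag{14}$$

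Let $B$ be multiplication by $e^{\mu d(x,\cdot)}$, with $\mu\le1$, and let $T_\mu=BTB^{-1}$. The parts of $T$ that raise and lower $d(x,\cdot)$ by one each have norm at most $\|T\|$. Hence $\|T_\mu\|\le(1+3\mu)\sqrt t$.

Each column has at most $K$ nonzero entries, so $\|T_\mu\|_{1\to1}\le\sqrt K\|T_\mu\|$. The Riesz–Thorin theorem gives
$$\|T_\mu\|_{s\to s}^s\le K^{1-s/2}\|T_\mu\|^s\le(e+o(1))(1+3\mu)^2\,t.$$
Multiplying (14) by $e^{s\mu d(x,y)}$ and summing over $y$,
$$\mathbb E\|B\chi\|_s^s\le1+\big((1+3\mu)^2e\tau(z)+o(1)\big)\,\mathbb E\|B\chi\|_s^s.$$
For small $\mu$ and large $K$ the coefficient is below one. Thus $\mathbb E\|B\chi\|_s^s\le C$, and the same holds for $\tilde\chi$.

Now use (4) with $\sigma=s/2$, together with $2ab\le a^{2-\sigma}b^\sigma+a^\sigma b^{2-\sigma}$ and $2|\chi_y\tilde\chi_y|^{s/2}\le|\chi_y|^s+|\tilde\chi_y|^s$. Summing over $x$ and $y$ proves (9).

We have also obtained (10) for all principal submatrices, by treating their connected components separately. The proofs of parts 1 and 3 of Theorem 1 need only this bound and $t\to0$, once the norm condition is omitted from $\mathcal E_x$. ∎

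### D. Bethe lattice: proof of Theorem 3

Here $t=h^2K=\kappa/\log K$ and $\delta=t^{1/4}$. Terms $o(1)$ refer to $K\to\infty$. We put $\ell=\log(\delta/h)$, so that $2\ell t\to\kappa$.

#### 1. Localized region

Root the finite tree at $x$, and let $f_y$ now refer to the subtree below $y$. With $i$ running over the children of $y$,
$$\chi_i=-\gamma_i\chi_y,\qquad\gamma_i=\frac h{\zeta_i-f_i},\qquad f_y=z+h\sum_i\gamma_i.\tag{15}$$
Since $f_i$ does not depend on $\zeta_i$,
$$\mathbb E\,h\sum_i|\gamma_i|\le Ct.\tag{16}$$

Choose a continuous $\rho_*\ge\rho$ that equals $\rho$ on $U'$ and is $O(|w|^{-4})$. For a small fixed $\varepsilon$, define the weight
$$W(w)=\rho_*(w)+\frac{\varepsilon}{1+|w|}.$$
For a given child $i$, let $\bar W(a)=\mathbb E\,W\big(z+a+h\sum_{j\ne i}\gamma_j\big)$. By (16), $\bar W(a)\le C/(1+|a|)$ everywhere, and $\bar W(a)\le\rho(z)+\varepsilon+o(1)$ for $|a|\le\delta$.

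We claim that, uniformly in $w$,
$$t\int\rho(w+u)\,\bar W(h^2/u)\,\frac{d^2u}{|u|^2}\le\big(2\tau(z)+2\pi\kappa\varepsilon+o(1)\big)\,W(w).\tag{17}$$
Split the integral into three regions.

- On $h^2/\delta\le|u|\le\delta$, we have $\rho(w+u)\le W(w)$ for large $K$, and $\int|u|^{-2}d^2u=4\pi\ell$. This gives the main term.
- On $|u|<h^2/\delta$, substituting $a=h^2/u$ gives at most $Ct\log(1/\delta)\,W(w)$.
- On $|u|>\delta$, the contribution is at most $Ct\delta^{-2}\,\mathbb E(1+|\zeta-w|)^{-1}\le C\sqrt t/(1+|w|)$.

Let $Y_y^{(n)}$ be the squared norm, on generation $n$, of the cavity vector of the subtree below $y$. Then $Y_y^{(n+1)}=\sum_i|\gamma_i|^2Y_i^{(n)}$. The pair $(f_i,Y_i^{(n)})$ is independent of $\zeta_i$ and of the other branches. There are at most $K+1$ children, so (17) gives
$$\mathbb E\big[W(f_y)Y_y^{(n+1)}\big]\le\Lambda\max_i\mathbb E\big[W(f_i)Y_i^{(n)}\big],$$
with $\Lambda<1$ for small $\varepsilon$ and large $K$.

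Thus $\mathbb E[W(f_x)Y_x^{(n)}]\le C\Lambda^n$. Since $\rho\le W$, formula (4) with $\sigma=1$ proves the decay in (a).

Summing over $n$ gives $\mathbb E[W(f_x)Z]\le C$. By Cauchy–Schwarz and (16), $\mathbb EZ^{1/2}\le C$. On a tree $\|T\|^2\le4t$, so Lemma 3 applies. For small $c$ and large $K$, (3) then gives $n_x(c)\ge\frac12\int_U\rho$. This proves (a).

#### 2. Absence of square-summable solutions

On an infinite tree with root $o$, call $\chi\in\ell^2$ a *solution at $z$* if $\chi_o=1$ and $((H-z)\chi)_y=0$ for $y\ne o$. Put $f=z-(T\chi)_o$. For solutions $\chi,\chi'$ at $z,z'$, with values $f,f'$, the symmetry $H=H^{\mathsf T}$ gives
$$f'-f=(z'-z)\,\chi^{\mathsf T}\chi'.\tag{18}$$
In particular, $f$ does not depend on the choice of solution.

**Lemma 4.** Suppose $2\tau>1$ on $U$ and $K$ is large. For each $z\in U$, there is almost surely no solution on the Bethe lattice.

*Proof.* Suppose a solution vanishes at a child $i$ of the root. The equation at $i$ forces it to be nonzero at some child $j$ of $i$. The equation at $j$ then reads $\zeta_j=f_j$, which has probability zero.

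So, almost surely, a solution at the root induces solutions on all child subtrees, and (15) holds. It is therefore enough to treat the rooted $K$-ary tree. There, the probability $p$ that a solution exists satisfies $p\le p^K$, so $p\in\{0,1\}$.

Assume $p=1$, and let $Y<\infty$ be the least squared norm of a solution. Then $Y\ge|\gamma_i|^2Y_i$ for every child, and (16) holds. Define
$$q(r)=\mathbb P\big(Y>e^{2r},\ |f-z|\le2\delta\big).$$
Let $E_i$ be the event
$$|f_i-z|\le2\delta,\qquad e^{-\ell}\le|\gamma_i|\le e^{\ell},\qquad|\gamma_i|^2Y_i>e^{2r}.$$
On $E_i$ we have $|\zeta_i-f_i|\le\delta$ and $h|\gamma_i|\le\delta$. Integrating over $\zeta_i$ with $|\gamma_i|=e^v$,
$$K\,\mathbb P(E_1)\ge(1-o(1))\,2\pi\rho(z)\,t\int_{-\ell}^{\ell}e^{-2v}q(r-v)\,dv.\tag{19}$$

If $E_i$ occurs and $h|\sum_{j\ne i}\gamma_j|\le\delta$, then the event defining $q(r)$ occurs. Hence $q(r)\ge\frac12\mathbb P(E_1)$. Since $q>0$ for $r<0$, (19) shows that $q>0$ everywhere.

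Requiring also that no other $E_j$ occurs makes these $K$ events disjoint. By independence and (16),
$$q(r)\ge K\,\mathbb P(E_1)\big(1-K\,\mathbb P(E_1)-Ct/\delta\big).$$
Because $Y<\infty$, we have $\mathbb P(E_1)\to0$ as $r\to\infty$ at fixed $K$. Moreover $4\pi\rho(z)t\ell\to2\tau(z)$. So, for $K$ large uniformly in $z\in U$, there are $\Lambda>1$ and $r_0$ such that $k(r)=e^{2r}q(r)$ satisfies
$$k(r)\ge\frac{\Lambda}{2\ell}\int_{-\ell}^{\ell}k(r-v)\,dv\qquad(r\ge r_0).\tag{20}$$

No positive, locally bounded function satisfies (20). To see this, take $R>\ell$, and let $S(r)=\sin(\pi(r-r_0)/R)$ on $[r_0,r_0+R]$, with $S=0$ elsewhere. Then
$$\frac1{2\ell}\int_{-\ell}^\ell S(r+v)\,dv\ge\frac{\sin(\pi\ell/R)}{\pi\ell/R}\,S(r).$$
Integrating (20) against $S$ gives $1\ge\Lambda\sin(\pi\ell/R)/(\pi\ell/R)$. This is false for large $R$. ∎

#### 3. Delocalized region

*Infinite lattice.* Fix a root $o$ and all potentials except $\zeta_o$. Let $\mathcal Z_M$ be the set of $z\in U$ that admit a solution with $\|\chi\|^2\le M$. By Lemma 4 and Fubini's theorem, it almost surely has zero area.

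By (18), $f$ is $M$-Lipschitz on $\mathcal Z_M$. Thus $f(\mathcal Z_M)$ also has zero area, and $\zeta_o$ almost surely avoids it. An $\ell^2$ eigenvector with eigenvalue in $U$ would give $\zeta_o\in f(\mathcal Z_M)$ for some $o$ and some integer $M$. Hence there is none.

*Finite graphs.* Since $|J_x|\le Z$, formula (3) gives
$$n_x(\varepsilon)\le\|\rho\|_\infty\,\varepsilon^{-2}\int_U\mathbb P(Z\le1/\varepsilon)\,d^2z.\tag{21}$$
If $Z\le1/\varepsilon$, the ball of radius $R$ carries a vector of squared norm at most $1/\varepsilon$ that equals one at $x$ and solves the equation at all other interior sites.

On the Bethe lattice these events decrease with $R$. By compactness, their intersection implies that a solution exists. Their probabilities therefore tend to zero by Lemma 4, and $n_x(\varepsilon)\to0$.

In a random regular graph, all but $o(N)$ balls of fixed radius are trees. At the remaining sites, (21) is bounded. Summing over $x$ shows that only $o(N)$ eigenvectors with $\lambda_a\in U$ have a large entry.

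*Number of eigenvalues.* Put $\mathcal L(\eta)=\frac1{2N}\log\det(|H-z|^2+\eta^2)$. Its derivative is the average over $x$ of $\eta\,(|H-z|^2+\eta^2)^{-1}_{xx}$.

Take the $2\times2$ Schur complement at $x$ in the Hermitization of $H-z$. Its two diagonal entries are equal because $H=H^{\mathsf T}$. The term above therefore has the form
$$\frac{a}{a^2+|\zeta_x-w|^2}\le\frac1{2|\zeta_x-w|},$$
with $a>0$ and $w$ independent of $\zeta_x$. Hence $0\le\mathbb E[\mathcal L(\eta)-\mathcal L(0)]\le C\eta$, and the same holds for $D$.

By Mirsky's inequality for singular values and $\operatorname{Tr}T^2\le2tN$, the values of $\mathcal L(\eta)$ for $H$ and $D$ differ by at most $C\sqrt t/\eta$. Choose $\eta=t^{1/4}$ and integrate against the Laplacian of a smooth function supported in $U$. For large $K$, this gives at least $\frac N2\int_U\rho$ eigenvalues in $U$ on average. ∎

### E. Qualitative picture

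This subsection is heuristic and is not used in the proofs.

One hop multiplies the squared norm of a wave by at most $\|T\|^2$. The receiving site multiplies it by $|\zeta-z|^{-2}$. For a real potential, the mean of this factor diverges as a power of the smallest detuning, which lets polynomially weak hopping support fractal states. In the plane the divergence is only logarithmic.

Among $N$ sites the smallest detuning is $N^{-1/2}$, so the gain per hop is at most $\pi\rho\|T\|^2\log N=\tau$. Summing the geometric series gives the weight $1-\tau$.

On the Bethe lattice, back-scattering supplies the cutoff instead. A detuning below $h^2\approx1/K$ pushes the neighboring site out of resonance. The logarithm becomes $\log K^2$, which is the factor two in Theorem 3.

## IV. Conclusions

Localization by a complex random potential does not require randomness or symmetry in the hopping. It holds for every matrix below the threshold $\pi\rho\|T\|^2\log N=1$, and no better universal threshold exists for the eigenvector weights. On sparse graphs the degree replaces the volume. On the Bethe lattice, the same resonances produce a mobility edge in the complex plane, at a disorder parametrically below the Hermitian one.

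Several questions remain open.

- The hopping that attains the universal bound is non-Hermitian. For a particular ensemble the norm criterion need not be sharp, and one may ask when row norms can replace it.
- Theorem 3 leaves a window around the edge, which closes only as $K\to\infty$.
- On random regular graphs we prove the delocalized side only, and only as the absence of large entries. Ergodicity of those states is not established.
- Our potential is independent from site to site. Many-body systems with local random fields have correlated energies in Fock space and need further ideas.
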